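# Resonant inputs in Willems' Fundamental Lemma: the shortest experiment for a system with distinct real poles and unknown initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical input condition of Green and Moore guarantees a persistently exciting output from every initial state, but it is known not to be necessary. We ask how many samples this gap is worth. For a given controllable system with $m$ inputs and $n$ distinct real poles, we characterize exactly the least length $n+L-1+r^\star$ of an input whose input-state data matrix of depth $L$ has full row rank from every initial state. The classical condition requires $r\ge n+mL$. We prove that $r^\star$ lies between $\max\{mL,\lceil\frac n{m+1}+\frac{mL}2\rceil\}$ and $\max\{mL,\lceil\frac{n+L}2\rceil\}$, and that both bounds are attained. For a generic input matrix, $r^\star$ is within $\sqrt m$ of $\max\{mL,(n+mL)/\gamma_m\}$, where $\gamma_m\in[\sqrt m+1,\sqrt m+2]$ is given by values of Laguerre polynomials. The optimal inputs depend on the system and resonate with its poles. The smallest singular value of the resulting data decays no faster than $\|x_0\|^{-m}$ as the initial state grows.

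## I. Introduction

The Fundamental Lemma [1] rests on a rank condition for input-state data. This condition holds for every controllable system of order $n$ and every initial state if the input is persistently exciting (PE) of order $n+L$. Berberich et al. [3] derived it from a theorem of Green and Moore [2], in which the initial state is filtered out with the characteristic polynomial. They also showed, by a two-state example, that the Green–Moore condition is not necessary, contrary to a claim in [2]. In that example, a pulse is applied to a nilpotent system, so input and system share the eigenvalue zero. We read this as resonance and ask:

*How short can an input be if it must yield the rank condition for a given system from every initial state?*

Existing results change one of the quantifiers or exclude resonance. PE of order $n+L$ is necessary if one input must serve all controllable systems [5]. Inputs serving a prescribed set of systems are studied in [8], where prior knowledge is shown to permit shorter multi-input experiments. Minimal durations from the zero initial state are found in [9], and the online designs [10], [11] adapt the input to measurements. Closest to our question are [6], [5, Prop. 9] and [7], which describe, for a single input, the initial states from which a less exciting input fails. These descriptions assume that input and system have no common eigenvalue. To our knowledge, the case they leave out has not been analyzed.

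Write the input length as $N=n+L-1+r$. Counting columns gives $r\ge mL$. PE of order $n+L$ requires $r\ge m(n+L)$, and the Green–Moore condition for the given system requires $r\ge n+mL$. For controllable systems with distinct real poles, we obtain:

1. an exact characterization of the feasible $r$, with a construction of the input (Theorem III.1);
2. the best and the worst value of the least feasible $r$ over all input matrices (Theorem III.2);
3. its value, to within $\sqrt m$, for generic input matrices (Theorem III.3).

The third result says that resonance divides the Green–Moore count by about $\sqrt m$, until the bound $r\ge mL$ is reached. Since the inputs use the model, these results are limits on what any prior knowledge can save in an offline experiment. Section II prepares them with an exact replacement for the Green–Moore test, valid for arbitrary linear systems. Our tools are minimal polynomial bases [12], [13] and the interpretation of rational subspaces as curves in Grassmannians [14].

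*Notation.* Let $[n]=\{1,\dots,n\}$. The Hankel matrix of depth $L$ of a sequence $u$ is $H_L(u)$, and $u$ is PE of order $L$ if this matrix has full row rank. The forward shift is $\sigma$, and $0^0=1$. The degree of a rational function is its numerator degree minus its denominator degree. The degree of a rational row is the largest degree of its entries.

## II. Excitation from every initial state

Section II-A identifies what the Green–Moore condition does characterize. Section II-B states the design problem.

### A. An exact test

Consider

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$. Fix $\{u_k\}_{k=0}^{N-1}$ and let $y^\circ$ be the output for $x_0=0$. For a subspace $E\subseteq\mathbb R^p$, let $d_E$ be the monic polynomial of least degree with $v^\top Cd_E(A)=0$ for all $v\in E$. Set $E_0=\mathbb R^p$ and

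$$E_{j+1}=\{v\in E_j:\ v^\top (d_{E_j}(\sigma)y^\circ)_k=0\ \text{ for }0\le k<N-\deg d_{E_j}\}.$$

If $d_{E_0}$ is the characteristic polynomial of $A$, then $E_1=\{0\}$ is the Green–Moore condition.

**Proposition II.1.** *The output is PE of order $1$ for every $x_0$ if and only if $E_j=\{0\}$ for some $j$. Moreover, $\inf_{x_0}\lambda_{\min}(\sum_k y_ky_k^\top)>0$ if and only if $E_1=\{0\}$.*

*Proof.* Write $d_v$ for $d_{\mathrm{span}(v)}$. The free responses $v^\top CA^kx_0$ are exactly the sequences annihilated by $d_v(\sigma)$. Also, $d_v=d_E$ for all $v\in E$ outside finitely many proper subspaces, one for each proper divisor of $d_E$.

If $v^\top y=0$ for some $x_0$, then $v^\top y^\circ$ is a free response, so $v\in E_j$ for all $j$. Conversely, if $E_{j+1}=E_j\ne\{0\}$, take $0\neq v\in E_j$ with $d_v=d_{E_j}$. Then $v^\top y^\circ$ is a free response, and some $x_0$ cancels it.

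If $E_1=\{0\}$, the filtered output $d_{E_0}(\sigma)y$ is PE and independent of $x_0$, which gives a uniform bound as in [2], [3]. If $0\ne v\in E_1$, take $v'$ near $v$ with $d_{v'}=d_{E_0}$, and $x_0$ with $v'^\top CA^kx_0=-v^\top y^\circ_k$. Then $v'^\top y=(v'-v)^\top y^\circ$ is arbitrarily small. ∎

Thus the Green–Moore condition describes excitation that is uniform in $x_0$. Excitation from each individual $x_0$ can also be gained in the later steps of the iteration.

### B. How short can the input be?

Fix $n,m,L\ge1$ and consider

$$\mathcal H(x_0)=\begin{bmatrix}H_1(x_{[0,N-L]})\\H_L(u)\end{bmatrix}\in\mathbb R^{(n+mL)\times(n+r)},\qquad r=N-n-L+1.$$

If this matrix has full row rank, the data parametrize all trajectories of length $L$, for any output map [1], [3].

**Definition II.1.** The input is *state-universal* for $(A,B,L)$ if $\mathcal H(x_0)$ has full row rank for every $x_0\in\mathbb R^n$. The least $r$ for which such an input exists is denoted by $r^\star$.

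From now on, **$(A,B)$ is controllable and $A$ has distinct real eigenvalues.** We choose coordinates with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, so the rows $b_1,\dots,b_n$ of $B$ are nonzero.

Proposition II.1 applies to the columns of $\mathcal H(x_0)$, viewed as outputs with input $u_{[k,k+L-1]}$. The condition $E_1=\{0\}$ then consists of $r$ equations in $n+mL$ unknowns, so it requires $r\ge n+mL$.

To see how resonance helps, let $m=1$, $r\le n$ and $u_k=\lambda_1^k+\dots+\lambda_r^k$. Any combination of the rows of $\mathcal H(x_0)$ is spanned by the sequences $\lambda_i^k$, $i\le n$, and $k\lambda_i^{k-1}$, $i\le r$. These are independent on $n+r$ samples. No initial state can cancel $k\lambda_i^{k-1}$, so a vanishing combination does not involve the first $r$ states. Its transfer function then has $n-r+L$ free coefficients and must vanish at $\lambda_1,\dots,\lambda_r$. Hence $2r\ge n+L$ suffices. With several inputs, this elimination can be repeated.

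## III. The shortest state-universal input

We first encode row combinations as rational functions and characterize the feasible $r$. We then evaluate $r^\star$ for extremal and for generic $B$.

### A. Rational subspaces

Let $\Lambda$ be a finitely generated $\mathbb R[z]$-module of rational rows, of rank $a$. Define $\deg\Lambda$ as the largest degree of an $a\times a$ minor of a basis matrix, and as $0$ if $a=0$. We use three standard facts [12], [13, Ch. 6].

- **(F1)** $\Lambda$ has a *reduced* basis $f_1,\dots,f_a$. It satisfies $\sum_l\deg f_l=\deg\Lambda$ and $\deg\sum_l\alpha_lf_l=\max_l(\deg\alpha_l+\deg f_l)$ for all rational $\alpha_l$. Hence the elements of degree less than $L$ form a real space of dimension at least $aL-\deg\Lambda$, with equality if they have rank $a$ over $\mathbb R(z)$.
- **(F2)** A submodule $\Lambda'$ of the same rank has $\deg\Lambda'=\deg\Lambda+\dim_{\mathbb R}(\Lambda/\Lambda')$.
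- **(F3)** The polynomial rows in a subspace $\mathcal S\subseteq\mathbb R(z)^{1\times m}$ form a module, whose degree we call $\delta(\mathcal S)\geq0$. Any basis $G$ of it has full row rank at every point. The row space $\mathcal S(\lambda)$ of $G(\lambda)$ is the set of values at $\lambda$ of those elements of $\mathcal S$ that have no pole there.

Define

$$I(\mathcal S)=\{i:\ b_i\in\mathcal S(\lambda_i)\},\qquad e(\mathcal S)=L\dim\mathcal S-\delta(\mathcal S).$$

For $R\subseteq[n]$, let $\mathcal M_R$ be the module of all rows

$$g(z)=\sum_{i\in R}\frac{\xi_ib_i}{z-\lambda_i}+\eta(z),\qquad \xi_i\in\mathbb R,\quad\eta\in\mathbb R[z]^{1\times m},$$

with $\xi_i=0$ for $i\notin R$. Let $\mathcal W_R$ be its elements of degree less than $L$.

We identify $g\in\mathcal W_{[n]}$ with the row $(\xi,\eta)\in\mathbb R^{1\times(n+mL)}$ of its coefficients. Put $\hat u=\sum_ku_kz^{-k-1}$. Then $(\xi,\eta)\mathcal H(x_0)$ lists the coefficients of $z^{-1},\dots,z^{-(n+r)}$ in the expansion at infinity of

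$$g(z)\hat u(z)+\sum_i\frac{\xi_ix_0(i)}{z-\lambda_i}.\tag{2}$$

**Lemma III.1.** *We have $\deg(\mathcal S\cap\mathcal M_R)=\delta(\mathcal S)-|R\cap I(\mathcal S)|$. Consequently, $\dim(\mathcal S\cap\mathcal W_R)\ge e(\mathcal S)+|R\cap I(\mathcal S)|$, with equality if $\mathcal S\cap\mathcal W_R$ spans $\mathcal S$ over $\mathbb R(z)$.*

*Proof.* By (F3), an element of $\mathcal S\cap\mathcal M_R$ can have $\xi_i\ne0$ only if $i\in R\cap I(\mathcal S)$. For each such $i$, choose a constant row $\alpha_i$ with $\alpha_iG(\lambda_i)=b_i$. Then $\alpha_iG/(z-\lambda_i)$ is an element with this pole only. The polynomial rows therefore have codimension $|R\cap I(\mathcal S)|$ in $\mathcal S\cap\mathcal M_R$. Apply (F2) and (F1). ∎

### B. An exact characterization

**Theorem III.1.** *Let $r=mL+s$ with an integer $s\ge0$. A state-universal input of length $n+L-1+r$ exists if and only if there are a set $P\subseteq[n]$ and a chain of subspaces*

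$$\{0\}=\mathcal S_0\subseteq\mathcal S_1\subseteq\dots\subseteq\mathcal S_q=\mathbb R(z)^{1\times m}$$

*such that, with $I_j=I(\mathcal S_j)$ and $I_{q+1}=[n]$,*

$$|I_{j+1}\setminus(I_j\cup P)|+|I_j\cap P|\le s+e(\mathcal S_j),\qquad j=0,\dots,q.\tag{3}$$

*In that case, the input can be chosen as a sum of real exponentials.*

The set $P$ collects the resonating modes, and the chain gives the order in which the other modes are eliminated. Necessity is proved in the appendix.

*Proof of sufficiency.* Let $W_j=\mathcal S_j\cap\mathcal W_{[n]\setminus P}$ and $h_j=\dim W_j$. Then $h_0=0$ and $h_q=n+mL-|P|$. We say that a *slot* $t\in[h_q]$ has *stage* $j$ if $h_{j-1}<t\le h_j$.

*Step 1: frequencies.* Let $l(i)\ge1$ be the least $j$ with $i\in I_j$. Give mode $i$ the *deadline* $l(i)$ if $i\in P$, and $l(i)-1$ otherwise. By (3) and Lemma III.1, the number of modes with deadline at most $j$ is

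$$|I_{j+1}\setminus P|+|I_j\cap P|\le s+e(\mathcal S_j)+|I_j\setminus P|\le s+h_j .$$

Sort the modes by deadline and skip the first $s$. Assign the eigenvalues of the remaining modes, in order, to the slots as frequencies $\mu_1,\mu_2,\dots$. The stage of each of these slots is at most the deadline of its mode. Fill the other slots with distinct real numbers that are not eigenvalues. There are at most $h_q-(n-s)=r-|P|$ such new frequencies.

*Step 2: directions.* Starting from $U_{h_q}=W_q$, we choose columns $w_t\in\mathbb R^m$ for decreasing $t$ and put

$$U_{t-1}=\{g\in U_t:\ g(\mu_t)w_t=0\}.$$

We maintain $\dim U_t=t$ and $W_{j-1}\subseteq U_t\subseteq W_j$, where $j$ is the stage of $t$. Elements of $W_j$ have no pole at $\mu=\mu_t$, because $\mu=\lambda_i$ implies $i\in P$ or $i\notin I_j$.

We claim that some column $w$ annihilates the values of $W_{j-1}$ at $\mu$, but not all values of $U_t$. Otherwise each $g\in U_t$ agrees at $\mu$ with some $g'\in W_{j-1}$. Then $(g-g')/(z-\mu)\in U_t$, since $U_t$ is cut out of $W_j$ by conditions at other frequencies. Start from $g\in U_t\setminus W_{j-1}$, so that $g\notin\mathcal S_{j-1}$, and repeat. Modulo $\mathcal S_{j-1}$, the space $U_t$ then contains all $g/(z-\mu)^\nu$, $\nu\ge0$. These are independent over $\mathbb R$, a contradiction.

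If $\mu=\lambda_i$, we adjust $w$ without losing the property just obtained.

- If $i\in P$, then $b_i\notin\mathcal S_{j-1}(\mu)$. Add a small column annihilating $\mathcal S_{j-1}(\mu)$ to achieve $b_iw\ne0$.
- If $i\notin P$, then $b_i\notin\mathcal S_j(\mu)$. Add a column annihilating $\mathcal S_j(\mu)$ to achieve $b_iw=0$.

Set $w_t=w$. The induction ends with $U_0=\{0\}$.

*Step 3: the input.* Let $u_k=\sum_tw_t\mu_t^k$, and add a term $w\lambda_i^k$ with $b_iw\ne0$ for each skipped mode $i\in P$. Suppose $(\xi,\eta)\mathcal H(x_0)=0$. In (2), we may use the generating function of the infinite sequence $u$, which has only simple poles.

Double poles of (2) then occur only at $\lambda_i$ with $i\in P$. The strictly proper part of (2) therefore has a denominator of degree at most $n+|P|+(r-|P|)=n+r$. Its first $n+r$ coefficients vanish, so it is zero.

The double poles give $\xi_i=0$ for $i\in P$, that is, $g\in U_{h_q}$. If $g\in U_t$, then $g$ has no pole at $\mu_t$, and the residue of (2) there is $g(\mu_t)w_t$. Hence $g\in U_{t-1}$. It follows that $g=0$. ∎

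For lower bounds, the following necessary condition is more convenient. It is also proved in the appendix.

**Lemma III.2.** *Suppose a state-universal input with $r=mL+s$ exists. Then there are subspaces $\mathcal S_0\subset\dots\subset\mathcal S_m$ with $\dim\mathcal S_a=a$, and sets $\emptyset=X_0\subseteq\dots\subseteq X_{m+1}=[n]$, such that for $a=0,\dots,m$,*

$$X_a\subseteq I(\mathcal S_a),\qquad|X_{a+1}|-|X_a|\le s+aL-\delta(\mathcal S_a).\tag{4}$$

### C. The best and the worst input matrix

**Theorem III.2.** *For every controllable pair with distinct real eigenvalues,*

$$\max\Big\{mL,\Big\lceil\frac n{m+1}+\frac{mL}2\Big\rceil\Big\}\le r^\star\le\max\Big\{mL,\Big\lceil\frac{n+L}2\Big\rceil\Big\}.\tag{5}$$

*For every such $A$ and all $m,L$, each bound is attained by some $B$.*

*Proof.* Summing (4) gives $n\le(m+1)s+\frac{m(m+1)}2L$, which is the lower bound.

Conversely, suppose this inequality holds with $s\ge0$. Partition $[n]$ into possibly empty sets $J_0,\dots,J_m$ with $|J_a|\le s+aL$. For $i\in J_a$, let $b_i$ be the unit row with index $\min\{a+1,m\}$. Let $\mathcal S_a$ be spanned by the first $a$ unit rows, and put $P=J_m$. Then (3) reads $|J_a|\le s+aL$, so the lower bound is attained.

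For the upper bound, let $r\ge mL$ and $2r\ge n+L$. Take $q=2$, and let $\mathcal S_1$ be spanned by a hyperplane of $\mathbb R^{1\times m}$ containing no $b_i$. Choose any $P$ with $|P|=\min\{n,r\}$. The conditions (3) are $0\le s$, $n-|P|\le r-L$ and $|P|\le r$, and all three hold.

Finally, let only the first column of $B$ be nonzero. Then $\mathcal H(x_0)$ contains the data matrix of a single-input system. The lower bound for $m=1$ gives $r^\star\ge(n+L)/2$, so the upper bound is attained. ∎

For $m=1$, the two bounds coincide. For any $m$, the value $r=mL$ makes $\mathcal H(x_0)$ square and is the length achieved online in [10]. By (5), it can be achieved offline for every $B$ if $n\le(2m-1)L$, and for no $B$ if $n>m(m+1)L/2$.

As an illustration, let $n=6$, $m=2$, $L=1$, and suppose no other row of $B$ is parallel to $b_1$. Take $s=1$, $P=\{4,5,6\}$, $q=2$ and $\mathcal S_1=\mathbb R(z)b_1$. With nonzero columns $b_i^\perp$ satisfying $b_ib_i^\perp=0$, the construction gives

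$$u_k=b_2^\perp\lambda_2^k+b_3^\perp\lambda_3^k+b_1^\perp(\lambda_4^k+\lambda_5^k+\lambda_6^k).$$

This input is state-universal with $N=9$, which is optimal by (5). The Green–Moore condition needs $N\ge14$, and PE of order $n+L$ needs $N\ge20$.

The lower bound does need distinct eigenvalues. For the nilpotent two-state system of [3], with $L=1$ and $u=(1,0,0)$, one finds $\det\mathcal H(x_0)=1$ although $r=1$.

### D. Generic input matrices

Let $\ell_a=\sum_{k=0}^a\binom ak\frac1{k!}$, the value at $-1$ of the Laguerre polynomial of degree $a$. Define

$$\gamma_m=1+\frac{\ell_0+\dots+\ell_{m-1}}{\ell_{m-1}} .$$

The first values are $2,\ \frac52,\ \frac{20}7,\ \frac{107}{34}$.

**Theorem III.3.** *Fix $m$, $L$ and a matrix $A$ with distinct real eigenvalues. For all $B$ outside a proper algebraic subset of $\mathbb R^{n\times m}$,*

$$\max\Big\{mL,\ 1+\frac{n+mL-m-1}{\gamma_m}\Big\}\le r^\star\le\max\Big\{mL,\Big\lceil\frac{n+mL}{\gamma_m}\Big\rceil\Big\}.\tag{6}$$

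*Moreover, $\sqrt m+1\le\gamma_m\le\sqrt m+2$. In particular, $r^\star$ differs from $\max\{mL,(n+mL)/\gamma_m\}$ by less than $\sqrt m$.*

*Proof. Step 1: identities.* Elementary binomial identities give

$$a(\ell_a-\ell_{a-1})=\sum_k\binom a{k+1}\frac1{k!}=\sum_{b<a}\ell_b.\tag{7}$$

Put $\theta_m=\gamma_m-1$. By (7), $\theta_{m+1}=1+m\theta_m/(m+\theta_m)$, with $\theta_1=1$. This map is increasing in $\theta_m$. It sends $\sqrt m$ to $\sqrt m+1/(\sqrt m+1)\ge\sqrt{m+1}$, and it sends $\sqrt m+1$ to a number at most $\sqrt m+1$. Induction gives the bounds on $\gamma_m$. They imply $(m+1)/\gamma_m-1<\sqrt m$, so the last assertion follows from (6).

Now fix $m$ and drop it as an index. Set $\rho_a=\ell_a/\ell_{m-1}$, $\omega_0=0$ and $\omega_a=\rho_a-\rho_{a-1}$. By (7), $\omega_a$ is the average of the increasing numbers $\rho_0,\dots,\rho_{a-1}$. Thus $\omega_a$ is nondecreasing, and

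$$(a+1)\omega_a-(a-1)\omega_{a-1}=\rho_a\quad(a\ge1),\qquad\sum_{a<m}a\omega_a=m-\theta,\qquad m+\sum_{a<m}a\rho_a=m\theta.\tag{8}$$

The second identity is summation by parts. The third follows from it, since (7) also gives $\sum_{a<m}a\omega_a=\sum_{b<m}(m-1-b)\rho_b$.

*Step 2: lower bound.* Consider the complex variety $\mathrm{Fl}$ of flags of dimensions $a_1<\dots<a_t$ in $\mathbb C^m$, and put $a_0=0$, $a_{t+1}=m$. The morphisms $\mathbb P^1\to\mathrm{Fl}$ with Plücker degrees $\delta_1,\dots,\delta_t$ form a variety that is empty or has dimension $\dim\mathrm{Fl}+\sum_j(a_{j+1}-a_{j-1})\delta_j$ [15, Thm. 2].

A chain $\mathcal S_a\subset\dots\subset\mathcal S_{m-1}$ with $a\ge1$ and $\dim\mathcal S_b=b$ defines such a morphism $\lambda\mapsto(\mathcal S_b(\lambda))_b$, with degrees $\delta_b=\delta(\mathcal S_b)$. For a fixed chain and nested sets $X_b$, the conditions $X_b\subseteq I(\mathcal S_b)$ confine $B$ to a linear space of codimension $\sum_{b=a}^{m-1}|X_b|$. Consequently, outside a proper algebraic set of matrices $B$, these conditions imply

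$$\sum_{b=a}^{m-1}|X_b|\le(a+1)\delta_a+2\sum_{b=a+1}^{m-1}\delta_b+\sum_{b=a}^{m-1}b.\tag{9}$$

Indeed, only finitely many choices of $a$, degrees and sets violate (9). Each confines $B$ to a constructible set of dimension less than $nm$.

Take the chain of Lemma III.2, for which $\delta_0=\delta_m=0$. Define $t_b=(b+1)\delta_b-b\delta_{b+1}+b-|X_b|$. Inequality (9) says that $\sum_{b=a}^{m-1}t_b\ge0$ for every $a\geq1$. Since $\omega_b$ is nonnegative and nondecreasing, $\sum_{b<m}\omega_bt_b\ge0$. By (8), this reads

$$\sum_{b<m}\omega_b|X_b|\le\sum_{b<m}\rho_b\delta_b+m-\theta .$$

Next, add the inequalities (4) with weight $\rho_a$ for $a<m$ and weight $1$ for $a=m$. This gives

$$n-\sum_{b<m}\omega_b|X_b|\le\gamma s+m\theta L-\sum_{b<m}\rho_b\delta_b .$$

The sum of the last two displays is $n+mL\le\gamma r+m+1-\gamma$, which is the lower bound.

*Step 3: a chain for arbitrary $B$.* Let $r$ be the right-hand side of (6) and $s=r-mL$. For $a\in[m]$, put

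$$\chi_a=s+r\sum_{b=0}^{a-2}\rho_b,\qquad\Delta_a=s+aL-r\rho_{a-1},\qquad X_a=\{i\in[n]:\ i\le\chi_a\}.$$

Then $\Delta_m=0$, and (7) gives $(a+1)\Delta_a=\chi_a+a\Delta_{a+1}$ for $a<m$. Starting from $\mathcal S_m=\mathbb R(z)^{1\times m}$, we construct nested subspaces $\mathcal S_a$ of dimension $a$ with

$$\varepsilon_a:=\delta(\mathcal S_a)+|X_a\setminus I(\mathcal S_a)|\le\Delta_a.\tag{10}$$

Suppose $\mathcal S_{a+1}$ is given, with $a\ge1$. Let $G$ be a reduced basis of its polynomial rows, with row degrees $\nu_l$ summing to $\delta$. Let $J=X_a\cap I(\mathcal S_{a+1})$, and write $b_i=\alpha_iG(\lambda_i)$ for $i\in J$. Put $d=\lfloor(|J|-\delta)/(a+1)\rfloor$.

The polynomial columns $p$ with $\deg p_l\le\nu_l+d$ form a space of dimension at least $\delta+(a+1)(d+1)>|J|$. Hence some $p\ne0$ satisfies $\alpha_ip(\lambda_i)=0$ for all $i\in J$. Write $p=\pi\tilde p$, where $\pi$ is a scalar polynomial and $\tilde p$ has coprime entries. Define

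$$\mathcal S_a=\{\alpha G:\ \alpha\in\mathbb R(z)^{1\times(a+1)},\ \alpha p=0\}.$$

Let $K$ be a basis of the polynomial left kernel of $\tilde p$. Its maximal minors are the $\pm\tilde p_l$, up to a common constant. The Cauchy–Binet formula applied to $KG$ gives $\delta(\mathcal S_a)\le\delta+d-\deg\pi$. Further, $\mathcal S_a(\lambda)=\{\alpha G(\lambda):\alpha\tilde p(\lambda)=0\}$, so every $i\in J$ with $\pi(\lambda_i)\ne0$ belongs to $I(\mathcal S_a)$. Therefore

$$\varepsilon_a\le\delta+d+|X_a\setminus J|\le\frac{|X_a|+a(\delta+|X_a\setminus J|)}{a+1}\le\frac{\chi_a+a\varepsilon_{a+1}}{a+1}\le\Delta_a .$$

*Step 4: upper bound.* Set $\mathcal S_0=\{0\}$. The sets $Y_a=X_a\cap I(\mathcal S_a)$, $1\le a<m$, are nested. For each $i$, let $a$ be the least index with $i\in Y_a$, or $a=m$ if there is none. Perturb $b_i$ within $\mathcal S_a(\lambda_i)$ so that it lies outside $\mathcal S_{a-1}(\lambda_i)$. For the resulting matrix $B'$, which can be arbitrarily close to $B$, we have $I(\mathcal S_a)=Y_a$ for $1\le a<m$.

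We verify (3) for $B'$ with $P=[n]\setminus X_m$.

- For $j=0$, it follows from $|X_1|\le s$.
- For $j=a\in[m-1]$, the left side is at most $|X_{a+1}|-|Y_a|$. It thus suffices to show $|X_{a+1}|-|X_a|+\varepsilon_a\le s+aL$. By (10), this integer is less than $r\rho_{a-1}+1+\Delta_a=s+aL+1$.
- For $j=m$, we have $\chi_m+r=\gamma r-mL\ge n$, so $|P|\le r$.

By Theorem III.1, the matrices $B$ with $r^\star\le r$ are dense. They form a semialgebraic set by the Tarski–Seidenberg theorem. Its complement is semialgebraic with empty interior, and hence lies in a proper algebraic set [16, Ch. 2]. ∎

For fixed $m$ and $L$, the ratio $n/r^\star$ thus tends, as $n\to\infty$, to $2$ for the worst $B$, to $\gamma_m$ for generic $B$, and to $m+1$ for the best $B$.

### E. The price of resonance

Quantitative versions of the Fundamental Lemma [3], [4] bound the smallest singular value of the data independently of $x_0$. For $r<n+mL$, Proposition II.1 rules this out. The loss is, however, polynomial, with an exponent that does not depend on $n$.

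**Corollary III.1.** *Let $(A,B)$ be controllable with distinct real eigenvalues, and let $u$ be state-universal. There is $c=c(A,B,L,u)>0$ such that*

$$\sigma_{\min}(\mathcal H(x_0))\ge c\,(1+\|x_0\|)^{-m}\qquad\text{for all }x_0.$$

The proof is in the appendix. By continuity, the rank condition also survives sufficiently small errors in $A$, $B$ and $u$ on any bounded set of initial states.

## IV. Conclusion

The failure of necessity in the Green–Moore theorem is worth a fixed fraction of the samples when the system order is large. For systems with distinct real poles, we characterized the shortest input that yields the rank condition from every initial state, found its extreme lengths, and determined its generic length to within $\sqrt m$. The corresponding problem for complex or repeated poles remains open, as does an efficient method for optimizing the chain in Theorem III.1.

## Appendix: Necessity in Theorem III.1 and its consequences

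Let $u$ be state-universal with $r=mL+s$.

**Step 1: an elimination process.** For $R\subseteq[n]$, let $\Lambda(R)$ be the module of pairs $(g,\psi)$ with $g\in\mathcal M_R$ and

$$\psi=\sum_{i\in R}\frac{\tau_i}{z-\lambda_i}+\text{polynomial}.$$

Assign to any rational pair the degree of the row $[\,z^{-L}g,\ z^{n+r}(g\hat u+\psi)\,]$. This is an invertible $\mathbb R(z)$-linear change of coordinates, so (F1) applies.

Let $V(R)$ be the real space of elements of $\Lambda(R)$ of negative degree. By (2), it is identified with the triples $(\xi,\eta,\tau)$, with $\xi$ and $\tau$ supported on $R$, that satisfy

$$(\xi,\eta)\mathcal H(0)+\sum_i\tau_i\,(1,\lambda_i,\dots,\lambda_i^{n+r-1})=0.\tag{11}$$

The Vandermonde rows are independent, so an element of $V(R)$ is determined by $g$.

Call $i$ *active* in a space if $\xi_i\neq0$ for one of its elements. If $V(R)\ne\{0\}$, then some $i\in R$ is inactive in $V(R)$. Otherwise a nonzero element has $\xi_i\ne0$ for all $i\in R$, and the choice $x_0(i)=\tau_i/\xi_i$ for $i\in R$ gives $(\xi,\eta)\mathcal H(x_0)=0$.

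Start from $R=[n]$, and repeatedly replace $R$ by the active set of $V(R)$ until $V(R)=\{0\}$. Numbering backwards, we obtain

$$\{0\}=V_0\subseteq\dots\subseteq V_q,\qquad V_j=V(R_{j+1}),\qquad R_{q+1}=[n],$$

where $R_j$ is the active set of $V_j$. For $j\ge1$, we have $V_j\ne\{0\}$ and $R_j\subsetneq R_{j+1}$.

Counting equations in (11) gives $\dim V_q\ge n-s$. The space $V_{j-1}$ arises from $V_j$ by imposing $\tau_i=0$ for $i\in R_{j+1}\setminus R_j$. Hence

$$\dim V_j\ge|R_{j+1}|-s,\qquad j=0,\dots,q.\tag{12}$$

**Step 2: rational spans.** Let $\mathcal G_j$ be the span of $V_j$ over $\mathbb R(z)$. By (F1), the vectors of negative degree in a reduced basis of $\Lambda(R_{j+1})$ span $\mathcal G_j$. Thus $V_j$ generates the module $\Lambda(R_{j+1})\cap\mathcal G_j$.

*Claim A. Let $(g,\psi)\in\mathcal G_l$. Suppose that, at $\lambda_i$, the row $g$ has a simple pole with residue a nonzero multiple of $b_i$, and $\psi$ has at most a simple pole. Then $i\in R_l$.*

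Multiply the pair by a polynomial that clears all other poles and does not vanish at $\lambda_i$. If $j\ge l$ and $i\in R_{j+1}$, the product lies in $\Lambda(R_{j+1})\cap\mathcal G_j$. It is then a polynomial combination of elements of $V_j$, so $i\in R_j$. Descending from $j=q$ proves the claim.

*Claim B. The pair $(0,1)$ is not in $\mathcal G_q$.*

Suppose it is, so that $q\ge1$. For a constant row $c$, the pair $(c,-c\hat u)$ has negative degree and differs from $(c,0)\in\Lambda([n])$ by an element of $\mathcal G_q$. Expand it in a reduced basis of $\Lambda([n])$. Its coefficients on the basis vectors of nonnegative degree equal those of $(c,0)$, so they are polynomials. By (F1), they have negative degree, so they vanish.

Thus $(c,0)\in\mathcal G_q$ for every $c$, and $\mathcal G_q$ is the whole space. Claim A gives $R_q=[n]$, contradicting $R_q\subsetneq R_{q+1}$. This proves Claim B.

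It follows that each $\mathcal G_j$ is the graph of one and the same $\mathbb R(z)$-linear functional $\varphi$ over a subspace $\mathcal S_j\subseteq\mathbb R(z)^{1\times m}$. The dimensions of the $\mathcal S_j$ increase strictly. Indeed, $\mathcal G_1\ne\{0\}$, and for $j\ge2$ the equality $\mathcal G_{j-1}=\mathcal G_j$ would give $R_{j-1}=R_j$ by Claim A. In particular, $q\le m$.

**Step 3: proof of (3).** Put $I_j=I(\mathcal S_j)$, $I_{q+1}=[n]$ and $P=\bigcup_{j\le q}(I_j\setminus R_j)$. Let

$$\Lambda_j=\{g\in\mathcal S_j:\ (g,\varphi(g))\in\Lambda(R_{j+1})\}.$$

This is a submodule of full rank in $\mathcal S_j\cap\mathcal M_{[n]}$. Let $\pi_j$ be the characteristic polynomial of multiplication by $z$ on the quotient. The $g$-parts of $V_j$ lie in $\Lambda_j$, have degree less than $L$, and span $\mathcal S_j$. By (F1), (F2) and Lemma III.1,

$$\dim V_j\le e(\mathcal S_j)+|I_j|-\deg\pi_j.\tag{13}$$

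Let $i\in I_j\cap P$, and let $l\le j$ be least with $i\in I_l$. Since the sets $R_j$ are nested, $i\notin R_l$. Choose $g\in\mathcal S_l\cap\mathcal M_{[n]}$ with $\xi_i\ne0$. By Claim A, $\varphi(g)$ has a pole of order at least two at $\lambda_i$.

On the other hand, $\pi_jg\in\Lambda_j$ by the Cayley–Hamilton theorem. So $\pi_j\varphi(g)$ has at most a simple pole at $\lambda_i$, and none if $i\notin R_{j+1}$. Therefore

$$\deg\pi_j\ge2|I_j\cap P|-|I_j\cap P\cap R_{j+1}|.$$

Combining this with (12), (13) and $I_{j+1}\setminus P\subseteq R_{j+1}$ gives

$$|I_{j+1}\setminus P|+2|I_j\cap P|\le s+e(\mathcal S_j)+|I_j| .$$

Subtracting $|I_j|$ yields (3) for $j=0,\dots,q$.

Finally, append $\mathbb R(z)^{1\times m}$ to the chain. The one additional inequality is $|P|\le s+mL$. It follows from (3) for $j=q$, because $P\subseteq I_q$ and $e(\mathcal S_q)\le mL$. ∎

**Proof of Lemma III.2.** Identify each $V_j$ with its $g$-parts in $\mathcal W_{[n]}$. The ranks of these spaces over $\mathbb R(z)$ increase strictly. Fill any gap between the ranks of $V_j$ and $V_{j+1}$ by adjoining elements of $V_{j+1}$ one at a time. After $V_q$, adjoin constant rows in the same way.

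This gives real spaces $V'_0\subset\dots\subset V'_m$ that include all $V_j$, where $V'_a$ has rank $a$. Let $\mathcal S'_a$ be the rational span of $V'_a$ and $X_a$ its active set, and put $X_{m+1}=[n]$. Then $X_a\subseteq I(\mathcal S'_a)$. If $j$ is largest with $V_j\subseteq V'_a$, then $X_{a+1}\subseteq R_{j+1}$. By (12) and Lemma III.1,

$$|X_{a+1}|-s\le\dim V_j\le\dim V'_a\le e(\mathcal S'_a)+|X_a| ,$$

which is (4). ∎

**Proof of Corollary III.1.** Let $(\xi,\eta)$ be a unit row, and put $\epsilon=\|(\xi,\eta)\mathcal H(x_0)\|$, $\tau_i=\xi_ix_0(i)$ and $v=(\xi,\eta,\tau)$. Below, $C$ denotes constants independent of $x_0$ and $(\xi,\eta)$.

The left side of (11) is a fixed linear map with kernel $V_q$, and its value at $v$ has norm $\epsilon$. Hence $\operatorname{dist}(v,V_q)\le C\epsilon$.

For $i\notin R_j$, we have $|\xi_i|\le\operatorname{dist}(v,V_j)$, and so $|\tau_i|\le\|x_0\|\operatorname{dist}(v,V_j)$. Since $V_{j-1}$ is cut out of $V_j$ by these $\tau_i$,

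$$\operatorname{dist}(v,V_{j-1})\le C(1+\|x_0\|)\operatorname{dist}(v,V_j).$$

After $q\le m$ steps, $1\le\|v\|=\operatorname{dist}(v,V_0)\le C(1+\|x_0\|)^m\epsilon$. ∎
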